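\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\st}{\sum_{\mathcal{R}_t}}
\newcommand{\sreg}{\sum_{\mathrm{reg}}}
\newcommand{\av}{\mathrm{av}}
\allowdisplaybreaks

\title{Instrumenting Hazard Models with Unknown Smooth\\ Control Functions, Many Periods, and Rare Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Liu (2023) shows that the control function estimator of the Prentice--Gloeckler hazard model is asymptotically normal when there is a fixed number of time effects and the latent error is exactly a polynomial in the first-stage error plus a Gumbel shock. I prove asymptotic normality of the slopes, and consistency of clustered standard errors, for any number of periods and an unknown smooth control function. The rate is $D^{-1/2}$, where the expected number of events $D$ may diverge arbitrarily slowly. I assume IID entities, bounded regressors, hazards bounded away from one, a valid linear first stage, a moment bound on panel lengths, and rank and smoothness conditions. When period hazards are $o(D^{-1/2})$, two conditional moment restrictions on the heterogeneity of survivors can replace the assumption that the control function leaves a Gumbel error. This threshold is sharp for the estimator. If the cumulative hazard is $o(D^{-1/2})$, the restrictions need only hold in the initial population. I also give a test that does not require instrument relevance.

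\medskip\noindent\textbf{Keywords}: Control Function, 2SRI, Hazard Model, Incidental Parameters, Frailty, Smoothing Spline

\noindent\textbf{JEL Classification}: C14, C35, C36, C41
\end{abstract}

\section{Introduction}

Hazard models describe the timing of events such as loan default or exit from unemployment. When time is recorded in periods, a standard choice is the model of Prentice and Gloeckler (1978), a complementary log-log regression with one fixed effect per period. An endogenous regressor is commonly handled by adding a polynomial in a first-stage residual. Theorem 1 of Liu (2023) gives the asymptotic distribution of this estimator.

That theorem has two important restrictions. First, the parameter is fixed and finite-dimensional, so every period eventually contains many events. In daily or weekly data, many periods contain none, and their estimated fixed effects are $-\infty$. Second, subtracting a polynomial in the first-stage error from the latent error must leave exactly a Gumbel variable. This rules out any independent heterogeneity that the polynomial misses.

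In this paper, I relax both restrictions. Let $n$, $T$ and $D$ denote the number of entities, the number of periods and the expected number of events.
\begin{itemize}
\item Theorem \ref{thm:main} gives root-$D$ asymptotic normality of the slopes and a consistent variance estimator. It allows any $T$, including $T$ far above $n$, and needs no lower bound on the hazards or on the size of the risk sets. It covers both Liu's estimator and a spline version with an unknown smooth control function.
\item Corollary \ref{cor:frailty} allows residual heterogeneity with an unknown distribution, under a conditional mean restriction and a second moment bound, when hazards are small enough. For hazards of order $1/T$ and restrictions that hold among survivors, the requirement is $T/\sqrt D\to\infty$. Proposition \ref{prop:sharp} shows that the estimator can be asymptotically biased when $T\asymp\sqrt D$.
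\item Corollary \ref{cor:weak} applies the theorem to the reduced form and gives a test with no condition on instrument strength.
\end{itemize}

Many time effects are harmless here because each entity fails at most once. If period $t$ has $d_t$ events among $m_t$ entities at risk, estimating its time effects adds an error of expected order $\E[d_t/m_t]$ to the score. Each event shrinks the risk set, so $\sum_t d_t/m_t$ is bounded by a harmonic sum and is of order at most $\log D$ on every grid. The main work is to carry this bound through a non-canonical likelihood containing an unknown function of a generated regressor.

I keep the linear first stage and assume IID entities, bounded regressors, hazards bounded away from one, a moment bound on panel lengths, and rank and smoothness conditions. Liu uses a Lindeberg condition instead of IID sampling and boundedness, and offers bounded regressors with hazards bounded away from zero as sufficient for it. Unlike his theorem, mine makes no claim about individual time effects, which need not be consistently estimable here.

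Section \ref{sec:lit} reviews earlier work. Section \ref{sec:theory} presents the model, the theorem and its extensions. Section \ref{sec:impl} describes the computation and Section \ref{sec:concl} concludes. The proofs are in Appendices \ref{app:A} and \ref{app:B}.

\section{Literature Review}\label{sec:lit}

\subsubsection*{Hazard Models with Many Periods}

Andersen and Gill (1982) give the continuous-time theory with exogenous regressors. Discrete-time theory usually fixes the number of periods, as in Prentice and Gloeckler (1978) and Meir and Gorfine (2023). The closest work on many periods is Tan (2023). He regards maximum likelihood over the time effects as problematic in that setting, and develops conditionally unbiased estimating equations for exogenous probability-ratio and odds-ratio models. I analyze the complementary log-log likelihood itself, whose profile score is not exactly unbiased. The incidental parameter theory of Fern\'andez-Val and Weidner (2016) has $n$ and $T$ growing proportionally and every fixed effect estimated consistently.

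\subsubsection*{The Control Function Approach}

Terza et al.\ (2008) and Palmer (2013) proposed control functions for hazard models, and Liu (2023) derived the asymptotics by stacking moments as in Newey (1984). Unknown control functions are well studied elsewhere: see Newey et al.\ (1999), Blundell and Powell (2004) and Rothe (2009), and Mammen et al.\ (2016) for generated regressors in general. Huang (1999) treats the partly linear Cox model with observed regressors. These results do not cover a growing set of sparse time effects in both stages.

Mart\'inez-Camblor et al.\ (2019) show that residual inclusion in a Cox model leaves a frailty, which they propose to model. A conditional mean restriction suffices in exponential regression (Wooldridge, 2015), and the idea that hazard models behave similarly when events are rare is due to Prentice (1982) and, for instrumental variables, Tchetgen Tchetgen et al.\ (2015). Song et al.\ (2026) use it in proximal inference. Corollary \ref{cor:frailty} gives rates at which this approximation supports valid inference with an unknown control function. To my knowledge, these rates and Theorem \ref{thm:main} are new.

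\section{Theory}\label{sec:theory}

\subsection{The Instrumented Model}

\subsubsection*{Model Overview}

Let $R_{it}$ indicate that entity $i\le n$ is at risk in period $t\le T$, and let $y_{it}$ indicate its failure in that period. Put $\widehat D=\sum_{i,t}y_{it}$ and $D=\E\widehat D$. The auxiliary model for the scalar endogenous variable is
\[
x_{it}=\alpha_t+z_{it}'\pi_0+v_{it},
\]
where $z_{it}=(z_{1it}',z_{2it}')'$ contains controls and excluded instruments, but not time dummies. It is fitted on the observations with $O_{it}=1$. I allow either the risk sets ($O_{it}=R_{it}$) or the complete panel ($O_{it}\equiv1$). Let $N_i=\sum_tO_{it}$.

The second-stage regressors are $X_{it}$, typically $(z_{1it}',x_{it})'$. Both $X_{it}$ and $z_{it}$ have fixed dimension. The model for the failure probability is
\[
p_{it}=1-e^{-h_{it}},\qquad h_{it}=\lambda_te^{\eta_{it}},\qquad \lambda_t=e^{\psi_t},\qquad
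\eta_{it}=\zeta_{it}(v_{it})'\beta_0+c_0(v_{it}),
\]
with $c_0\in\mathcal C$. Dots denote derivatives. There are two cases.
\begin{itemize}
\item \textbf{Polynomial case} (Liu's model): $\zeta_{it}(v)=(X_{it}',v,\dots,v^Q)'$ for a fixed $Q\ge1$, and $\mathcal C=\{0\}$.
\item \textbf{Spline case}: $\zeta_{it}(v)=X_{it}$, and $\mathcal C$ consists of all functions with $c(0)=0$, $\dot c$ absolutely continuous and $\pen(c):=\int_{\mathbb R}\ddot c^{\,2}<\infty$. Its norm is given by $\|c\|^2=\dot c(0)^2+\pen(c)$.
\end{itemize}

The first stage is OLS with time dummies, giving $\hat\pi$ and residuals $\hat v_{it}$. With $\ell(y,a)=y\log(1-e^{-e^a})-(1-y)e^a$, the second-stage estimate $(\hat\beta,\hat c)$ is any maximizer of
\begin{equation}\label{eq:crit}
\sum_t\sup_{\psi}\sum_iR_{it}\,\ell\bigl(y_{it},\psi+\zeta_{it}(\hat v_{it})'\beta+c(\hat v_{it})\bigr)-\tfrac12\widehat D^{1/3}\pen(c).
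\end{equation}
A period in which nobody or everybody fails contributes zero. In the polynomial case the penalty vanishes and this is Liu's estimator. Write $\theta=(\pi',\beta')'$.

\subsubsection*{Moment Functions}

Let $q(h)=h/(1-e^{-h})$, with $q(0)=1$. The score and information for the index are
\[
s_{it}=q(h_{it})(y_{it}-p_{it}),\qquad w_{it}=h_{it}^2/(e^{h_{it}}-1).
\]
For each coordinate $j$, let $c_j^*\in\mathcal C$ and constants $b_{jt}$ minimize
\begin{equation}\label{eq:proj}
\E\sum_tR_{it}w_{it}\{\zeta_{it,j}(v_{it})-c_j^*(v_{it})-b_{jt}\}^2,
\end{equation}
and let $U_{it}$ be the vector of residuals. Let $\dot\eta_{it}$ be the derivative of the index in $v$, holding $X_{it}$ fixed.\footnote{In the polynomial case $\dot\eta_{it}=\sum_{j\le Q}j\beta_{3j}v_{it}^{j-1}$, where $\beta_{3j}$ is the coefficient on $v^j$. The factor $j$ is missing from the Jacobian displayed in Liu (2023).} Define
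\[
K_{it}=R_{it}w_{it}U_{it}\dot\eta_{it},\qquad k_t=\E[K_{it}\mid O_{it}=1],\qquad \mu_t=\E[z_{it}\mid O_{it}=1].
\]
After partialling out the nuisance parameters, the moment function is $g_i=(g_{1i}',g_{2i}')'$ with
\[
g_{1i}=\sum_tO_{it}(z_{it}-\mu_t)v_{it},\qquad g_{2i}=\sum_t(R_{it}s_{it}U_{it}+O_{it}v_{it}k_t).
\]
The term in $k_t$ accounts for estimating the $\alpha_t$. Set $\Omega=n\E[g_ig_i']$ and $V=G^{-1}\Omega(G^{-1})'$, where
\[
G=\begin{bmatrix}G_{11}&0\\G_{21}&G_{22}\end{bmatrix}
=n\,\E\sum_t\begin{bmatrix}O_{it}(z_{it}-\mu_t)(z_{it}-\mu_t)'&0\\-K_{it}(z_{it}-\mu_t)'&R_{it}w_{it}U_{it}U_{it}'\end{bmatrix}.
\]

For the sample versions, let $\hat h_{it}$ be the fitted value of $h_{it}$, and put
\[
\hat s_{it}=y_{it}q(\hat h_{it})-\hat h_{it},\qquad \hat w_{it}=\hat h_{it}\{1-y_{it}\dot q(\hat h_{it})\}.
\]
Let $\widehat U_{it,j}$ be the residual from minimizing, over $c\in\mathcal C$ and constants $b_t$,
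\begin{equation}\label{eq:projhat}
\sum_{i,t}R_{it}\hat w_{it}\{\zeta_{it,j}(\hat v_{it})-c(\hat v_{it})-b_t\}^2+\widehat D^{3/4}\pen(c).
\end{equation}
In periods where nobody or everybody fails, set $\hat s$, $\hat w$ and $\widehat U$ to zero. Form $\widehat K_{it}$ using the derivative of the fitted index at $\hat v_{it}$. Estimate $k_t$ and $\mu_t$ by the averages $\hat k_t$ of $\widehat K_{it}$ and $\bar z_t$ of $z_{it}$ over $\{i:O_{it}=1\}$. Substituting these quantities, and replacing $n\E$ by $\sum_i$, gives $\hat g_i$, $\widehat G$, $\widehat\Omega$ and $\widehat V$.

\subsection{Root-$D$ Asymptotic Theory}

The distribution of the data, the parameters and $T$ may all depend on $n$. The constant $C$ does not.

\begin{assumption}[Basic Setup]\label{as:setup}\hfill
\begin{itemize}
\item Entities, together with their histories $\F_{i1}\subset\F_{i2}\subset\cdots$, are IID.
\item $R_{it},X_{it},z_{it},v_{it}$ and $y_{i,t-1}$ are $\F_{it}$-measurable.
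\item $y_{it}\le R_{it}$ and $R_{i,t+1}\le R_{it}-y_{it}$.
\item $D\to\infty$.
\end{itemize}
\end{assumption}

\begin{rem}
No stationarity or mixing condition is imposed, and censoring may depend on the history. Delayed entry is excluded.
\end{rem}

\begin{assumption}[First Stage]\label{as:first}
$\E[O_{it}v_{it}]=0$ for all $t$, $\E\sum_tO_{it}z_{it}v_{it}=0$, and $\E N_i^3\le C(\E N_i)^3$.
\end{assumption}

\begin{rem}
The first two conditions are the OLS moment conditions that Liu also uses. On the risk sets they are a real restriction, because survival can select on a persistent $v_{it}$. The complete panel avoids that selection, and it satisfies the third condition automatically.
\end{rem}

\begin{assumption}[Approximate Specification]\label{as:spec}
For some $\varepsilon=O(D^{-1/2})$ and all $t$,
\[
|\Pr(y_{it}=1\mid\F_{it})-R_{it}p_{it}|\le\varepsilon R_{it}\lambda_t .
\]
\end{assumption}

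\begin{rem}
Liu's exogeneity, conditional independence and Gumbel assumptions correspond to the polynomial case with $\varepsilon=0$.
\end{rem}

\begin{assumption}[Regularity Conditions]\label{as:reg}\hfill
\begin{itemize}
\item[(a)] $|X_{it}|$, $|z_{it}|$, $|v_{it}|$, $|\beta_0|$, $\|c_0\|$ and $\lambda_t$ are at most $C$.
\item[(b)] In the spline case, $v_{it}$ given $R_{it}=1$ has a density bounded by $C$, and \eqref{eq:proj} has a solution with $\|c_j^*\|\le C$.
\end{itemize}
\end{assumption}

\begin{assumption}[Rank Conditions]\label{as:rank}
$G_{11}\succeq (n\E N_i/C)I$ and $G_{22}\succeq(D/C)I$.
\end{assumption}

The conditions on the projection \eqref{eq:proj} follow from simpler ones, which allow discrete instruments. The next lemma is proved in Appendix \ref{app:B}.

\begin{lem}\label{lem:prim}
In the spline case, let Assumptions \ref{as:setup}, \ref{as:spec} and \ref{as:reg}(a) hold, with $|\pi_0|\le C$. Suppose that $(z_{it},v_{it})$ given $R_{it}=1$ has a density $f_t(z,v)\in[1/C,C]$ with respect to a product $P_t\times F$ of probability measures. Suppose also that $F$ has a density bounded by $C$ on $[-C,C]$, that the first two $v$-derivatives of $f_t$ are bounded by $C$ there, and that $\mathrm{Var}_{P_t}(z)\succeq I/C$. Then Assumption \ref{as:reg}(b) and the condition on $G_{22}$ hold for $X_{it}=z_{it}$. They hold for $X_{it}=(z_{1it}',x_{it})'$ if, in addition, the first-stage coefficient on $z_{2it}$ satisfies $|\pi_2|\ge1/C$.
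\end{lem}

\begin{thm}[Asymptotic Normality for Any Number of Periods]\label{thm:main}
Let Assumptions \ref{as:setup}--\ref{as:rank} hold, in either the polynomial or the spline case. Then $\hat\theta$ and $\widehat V$ exist with probability approaching one, and
\[
\hat\theta-\theta_0=G^{-1}\sum_{i=1}^ng_i+o_p(D^{-1/2}),\qquad DV=O(1),\qquad D(\widehat V-V)\xrightarrow{p}0.
\]
The bias $B:=nG^{-1}\E g_i$ is $O(\varepsilon)$. Along any subsequence on which $DV\to V_\infty$,
\[
\sqrt D\,(\hat\theta-\theta_0-B)\xrightarrow{d}N(0,V_\infty).
\]
In particular, if $\varepsilon=o(D^{-1/2})$ and $A$ is a fixed matrix with $r$ rows such that $D\,AVA'\succeq I/C$, then
\[
(\hat\theta-\theta_0)'A'(A\widehat VA')^{-1}A(\hat\theta-\theta_0)\xrightarrow{d}\chi^2_r .
\]
\end{thm}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

\begin{rem}\label{rem:nondeg}
Suppose that $\varepsilon=0$ and $\E[v_{it}\mid\F_{i,t-1},y_{i,t-1},O_{it},z_{it}]=0$. Alternatively, suppose that $\varepsilon=0$, $O_{it}\equiv1$ and the paths of $(z,v)$ are $\F_{i1}$-measurable. By iterated expectations, $\sum_tR_{it}s_{it}U_{it}$ then has variance $G_{22}/n$ and is uncorrelated with the other terms of $g_i$. Hence $V\succeq\mathrm{diag}(0,G_{22}^{-1})$, and the condition on $AVA'$ holds whenever the $\beta$-block of $A$ has full row rank.
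\end{rem}

\begin{rem}
The rate cannot be improved for $\beta$, and $D\to\infty$ cannot be dropped. Take two models with $\varepsilon=0$ that satisfy Assumption \ref{as:reg}(a) and differ only through a change $b$ in $\beta_0$, with the same laws for regressors and censoring given the past. Each observation at risk contributes at most a constant times $\lambda_t|b|^2$ to the Kullback--Leibler divergence. By the chain rule the total is $O(D|b|^2)$, so no test separates the models consistently unless $\sqrt D|b|\to\infty$.
\end{rem}

\subsection{Extensions}

The results of this subsection are proved in Appendix \ref{app:B}.

\subsubsection{Heterogeneity with an Unknown Distribution}

Consider the structural model
\begin{equation}\label{eq:frail}
y_{it}=R_{it}\mathbf 1(\psi_t+X_{it}'\beta_0+\log W_{it}+e_{it}>0),
\end{equation}
where $W_{it}>0$ is an unobserved confounder and $e_{it}$ is the Gumbel shock that defines a proportional hazards model. With $e_{it}$ independent of $(W_{it},v_{it})$, Liu's specification requires $\log W_{it}$ to equal a polynomial in $v_{it}$. Below, $W_{it}$ need not be a function of $v_{it}$ at all.

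\begin{cor}\label{cor:frailty}
In the spline case, let \eqref{eq:frail} and Assumptions \ref{as:setup}, \ref{as:first}, \ref{as:reg} and \ref{as:rank} hold. Theorem \ref{thm:main} applies with $\varepsilon=o(D^{-1/2})$ under either of the following conditions.
\begin{itemize}
\item[(a)] \textbf{Short periods.} On $\{R_{it}=1\}$, $e_{it}$ is standard Gumbel given $\F_{it}$ and $W_{it}$, and
\[
\E[W_{it}\mid\F_{it}]=e^{c_0(v_{it})},\qquad \E[W_{it}^2\mid\F_{it}]\le C,\qquad \sqrt D\max_t\lambda_t\to0.
\]
\item[(b)] \textbf{Rare events.} Let $\mathcal X_i$ be generated by the censoring time and the full paths of $(X,z,v)$, and let $\F_{it}$ be generated by $\mathcal X_i$ and past outcomes. The $e_{it}$ are IID standard Gumbel, independent of $(\mathcal X_i,W_{i1},\dots,W_{iT})$, and
\[
\E[W_{it}\mid\mathcal X_i]=e^{c_0(v_{it})},\qquad \E[W_{it}^2\mid\mathcal X_i]\le C,\qquad \sqrt D\sum_t\lambda_t\to0.
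\]
\end{itemize}
\end{cor}

Part (a) restricts the survivors, so it suits transitory heterogeneity such as serially independent measurement error. It allows a large share of the entities to fail. Part (b) restricts only the initial population and allows a permanent confounder. When $\sum_t\lambda_t\asymp D/n$, its rate condition is $D=o(n^{2/3})$.

The rate condition in (a) cannot be weakened to boundedness.

\begin{prop}\label{prop:sharp}
Let $z_{it}$ be uniform on $\{-1,1\}$, $v_{it}$ uniform on $[-1,1]$, $S_{it}$ uniform on $\{\frac12,\frac32\}$ and $e_{it}$ standard Gumbel, all independent of each other and across $i$ and $t$. In \eqref{eq:frail}, take $X_{it}=x_{it}=z_{it}+v_{it}$, $\beta_0=1$, $W_{it}=e^{-v_{it}}S_{it}$ and $\lambda_t=1/T$. Let $O_{it}\equiv1$, with all entities followed until failure or period $T$. If $T/\sqrt n\to\tau\in(0,\infty)$, then Theorem \ref{thm:main} applies in the spline case, $D\asymp n$, and the $\beta$-component of $\sqrt nB$ converges to $-\sinh(1)/(8\tau)$.
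\end{prop}

\subsubsection{Weak Instruments}

Let $X_{it}=(z_{1it}',x_{it})'$, with coefficient $\beta_2$ on $x_{it}$. Substituting the first stage gives a model of the same form with regressors $z_{it}$. Its time effects are $\psi_t+\beta_2\alpha_t$, its control function gains the term $\beta_2v$, and its coefficient on $z_{2it}$ is $\Gamma=\beta_2\pi_2$. Testing this restriction is the minimum distance form of the Anderson--Rubin test, as in Magnusson (2010).

\begin{cor}\label{cor:weak}
Let this reduced form satisfy Assumptions \ref{as:setup}--\ref{as:rank} with $\varepsilon=o(D^{-1/2})$, and let $\theta$ and $V$ refer to it. For a fixed $b$, define $A_b$ by $A_b\theta=\Gamma-b\pi_2$, and suppose $D\,A_bVA_b'\succeq I/C$. If $\beta_2=b$, then
\[
(\hat\Gamma-b\hat\pi_2)'(A_b\widehat VA_b')^{-1}(\hat\Gamma-b\hat\pi_2)\xrightarrow{d}\chi^2_{\dim(z_2)}.
\]
\end{cor}

Lemma \ref{lem:prim} and Remark \ref{rem:nondeg} verify the projection and variance conditions without any lower bound on $|\pi_2|$.

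\section{Implementation}\label{sec:impl}

The procedure has three steps.
\begin{enumerate}
\item Run the first stage with time dummies, keeping periods that contain no event.
\item Drop periods in which nobody or everybody fails and maximize the concave criterion \eqref{eq:crit}. In the spline case, this is a complementary log-log regression with one cubic smoothing spline.
\item Run the weighted regressions \eqref{eq:projhat} and form $\widehat V$.
\end{enumerate}
The heavier penalty in the last step affects only the standard errors. In the polynomial case no tuning parameter is involved.

\section{Conclusion}\label{sec:concl}

Under the stated conditions, control function inference in the Prentice--Gloeckler model needs many events in total, but not many in any one period. The control function can be an unknown smooth function, and with small enough hazards it only has to capture the conditional mean of the heterogeneity. Unbounded regressors, nonparametric first stages, and permanent residual heterogeneity with common events remain outside these results.

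\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Andersen, P. K., \& Gill, R. D. (1982). Cox's regression model for counting processes: A large sample study. \emph{Annals of Statistics}, 10.

Blundell, R., \& Powell, J. (2004). Endogeneity in semiparametric binary response models. \emph{Review of Economic Studies}, 71.

Burkholder, D. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability}, 1.

Caponnetto, A., \& De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7.

Fern\'andez-Val, I., \& Weidner, M. (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics}, 192.

Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. \emph{Annals of Statistics}, 27.

Liu, W. (2023). A theory guide to using control functions to instrument hazard models. arXiv:2312.03165.

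Magnusson, L. (2010). Inference in limited dependent variable models robust to weak identification. \emph{Econometrics Journal}, 13.

Mammen, E., Rothe, C., \& Schienle, M. (2016). Semiparametric estimation with generated covariates. \emph{Econometric Theory}, 32.

Mammen, E., \& van de Geer, S. (1997). Penalized quasi-likelihood estimation in partial linear models. \emph{Annals of Statistics}, 25.

Mart\'inez-Camblor, P., et al.\ (2019). Adjusting for bias introduced by instrumental variable estimation in the Cox proportional hazards model. \emph{Biostatistics}, 20.

Meir, T., \& Gorfine, M. (2023). Discrete-time competing-risks regression with or without penalization. arXiv:2303.01186.

Newey, W. (1984). A method of moments interpretation of sequential estimators. \emph{Economics Letters}, 14.

Newey, W., Powell, J., \& Vella, F. (1999). Nonparametric estimation of triangular simultaneous equations models. \emph{Econometrica}, 67.

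Palmer, C. (2013). Why did so many subprime borrowers default during the crisis: Loose credit or plummeting prices? Working paper.

Prentice, R. (1982). Covariate measurement errors and parameter estimation in a failure time regression model. \emph{Biometrika}, 69.

Prentice, R., \& Gloeckler, L. (1978). Regression analysis of grouped survival data with application to breast cancer data. \emph{Biometrics}, 34.

Rothe, C. (2009). Semiparametric estimation of binary response models with endogenous regressors. \emph{Journal of Econometrics}, 153.

Song, Y., et al.\ (2026). Proximal learning for trials with external controls: A case study in HIV prevention. arXiv:2603.04544.

Tan, Z. (2023). Consistent and robust inference in hazard probability and odds models with discrete-time survival data. \emph{Lifetime Data Analysis}, 29. arXiv:2012.03451.

Tchetgen Tchetgen, E., et al.\ (2015). Instrumental variable estimation in a survival context. \emph{Epidemiology}, 26.

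Terza, J., Basu, A., \& Rathouz, P. (2008). Two-stage residual inclusion estimation: Addressing endogeneity in health econometric modeling. \emph{Journal of Health Economics}, 27.

Wooldridge, J. (2015). Control function methods in applied econometrics. \emph{Journal of Human Resources}, 50.
\par}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:main}}\label{app:A}

Three devices are borrowed. Lemma \ref{lem:mom}(b) and (c) are classical compensator inequalities (see Burkholder, 1973). Lemma \ref{lem:unif} uses the effective dimension of kernel regression (see Caponnetto \& De Vito, 2007). Part 2A differentiates a penalized likelihood in the least favorable direction, as in Mammen and van de Geer (1997). The versions needed here are proved below.

\subsection*{Notation}

Constants may change from line to line, and $n$ is large. Let $\mathcal R_t$ be the risk set, $m_t$ its size, $d_t=\sum_iy_{it}$ and $o_t=\sum_iO_{it}$. A bare $\sum$ runs over all pairs $(i,t)$ at risk, $\st$ runs over $i\in\mathcal R_t$, and empty periods are skipped. Subscripts are often dropped. For an array $a$, its mean over $\mathcal R_t$ is $a^{\av}$ and its $w$-weighted mean is $\langle a\rangle_t$. Put
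\[
\kappa=D^{1/3},\qquad \nu_{it}=\lambda_t+y_{it}+d_t/m_t,\qquad \Lambda_i=\sum_tR_{it}\nu_{it},\qquad |a|_*^2=\sum\nu a^2 .
\]

Let $\F_t$ be generated by all the $\F_{it}$. An array is \emph{predictable} if $a_{it}$ is $\F_t$-measurable. Given $\F_t$, the $y_{it}$ are independent across $i$. On the risk set, $p$, $w$, $h$ and $\E[y\mid\F_t]$ are all $\asymp\lambda_t$, so $\E\sum\lambda\asymp D$. Since $\widehat D$ is binomial, $\widehat D/D\to1$ in probability. Fix $\epsilon_0>0$ with $p_{it}\le1-2\epsilon_0$. Period $t$ is \emph{regular} if $d_t\le(1-\epsilon_0)m_t$, and $\sreg$ is $\sum$ restricted to regular periods.

Let $\mathbb H$ be the Hilbert space of pairs $\gamma=(\beta,c)$ with $\|\gamma\|^2=|\beta|^2+\|c\|^2$. Write $\gamma_0=(\beta_0,c_0)$, $\pen(\gamma)=\pen(c)$ and $\gamma_{it}(v)=\zeta_{it}(v)'\beta+c(v)$. On bounded intervals, Cauchy--Schwarz gives
\begin{equation}\label{eq:smooth}
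|\gamma_{it}(v)|+|\dot\gamma_{it}(v)|\le C\|\gamma\|,\qquad |\dot\gamma_{it}(v_1)-\dot\gamma_{it}(v_2)|\le C\|\gamma\|\,|v_1-v_2|^{1/2}.
\end{equation}
Define $\dot\gamma_{it}=\dot\gamma_{it}(v_{it})$ and
\[
\tilde\gamma_{it}=\gamma_{it}(v_{it})-\frac{\E[R_{it}w_{it}\gamma_{it}(v_{it})]}{\E[R_{it}w_{it}]},\qquad
\rho^\gamma_{it}=\gamma_{it}(\hat v_{it})-\gamma_{it}(v_{it}),
\]
\[
J(\gamma,\xi)=\E\sum w\tilde\gamma\tilde\xi,\qquad J(\gamma)=J(\gamma,\gamma)\le CD\|\gamma\|^2,\qquad \|\gamma\|_\kappa^2=J(\gamma)+\kappa\|\gamma\|^2 .
\]
Let $\xi^j$ be the pair formed by the $j$-th unit vector and $-c_j^*$. Then $\tilde\xi^j=U_j$, and the normal equations of \eqref{eq:proj} give
\begin{equation}\label{eq:orth}
J(\xi^j,\gamma)=(G_{22}\beta)_j,\qquad J(\gamma)\ge\beta'G_{22}\beta .
\end{equation}

Arrays may take values in a separable Hilbert space. A norm bound for the Riesz representers of $\gamma\mapsto\tilde\gamma_{it}$, $\gamma_{it}(v)$ or $\dot\gamma_{it}(v)$ gives a bound that is uniform over $\|\gamma\|\le1$. Products of two such functionals are treated in the same way with the Hilbert--Schmidt norm. In bounds such as $O_p(1)\|\gamma\|$, the random factor never depends on $\gamma$.

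\subsection*{Moment Bounds and the First Stage}

\begin{lem}\label{lem:mom}\hfill
\begin{itemize}
\item[(a)] $\sum_t\lambda_t\min(1,\E m_t)\asymp\sum_t\lambda_t\Pr(m_t>0)\le C\log D$.
\item[(b)] $\E\Lambda_i^r\le CD/n$ for $r=1,2,3$.
\item[(c)] $\E(\sum_tR_{it}\lambda_t|a_{it}|)^2\le C\,\E\sum_tR_{it}\lambda_ta_{it}^2$ for bounded predictable scalar $a$.
\item[(d)] There is an event $\mathcal E$ with $\Pr(\mathcal E)\to1$ such that, writing $\E_{\mathcal E}[\cdot]=\E[\mathbf 1_{\mathcal E}\,\cdot\,]$,
\[
\E_{\mathcal E}\Bigl\|\sum(y-p)a\Bigr\|^2\le C\,\E\sum\lambda\|a\|^2\quad\text{for every predictable }a .
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) The first relation holds because $m_t$ is binomial. The middle expression is at most $C\,\E\sum_td_t/m_t$. Since $m_t\ge\sum_{t'\ge t}d_{t'}$, we have $\sum_td_t/m_t\le\sum_{j\le\widehat D}1/j\le1+\log(1+\widehat D)$. Now apply Jensen's inequality.

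(b) The terms $Y_t=R_{it}\nu_{it}$ are bounded and $\F_{t+1}$-measurable, with $\E[Y_t\mid\F_t]\le C\,\E[y_{it}\mid\F_t]$. Thus $\E\Lambda_i\le CD/n$. Because $\sum_ty_{it}\le1$, also $\E[\sum_{t'\ge t}Y_{t'}\mid\F_{t+1}]\le C$. Bound $\Lambda_i^r$ by $r!\sum_{t_1\le\dots\le t_r}Y_{t_1}\cdots Y_{t_r}$ and remove the last index by conditioning, $r-1$ times.

(c) Call the sum $A$ and its partial sums $A_t$, which are predictable. At most one $y_{it}$ is nonzero, so
\[
\E A^2\le2\E\sum_tA_tR_{it}\lambda_t|a_{it}|\le C\,\E\sum_tA_ty_{it}|a_{it}|\le C(\E A^2)^{1/2}\Bigl(\E\sum_ty_{it}a_{it}^2\Bigr)^{1/2}.
\]
Divide by $(\E A^2)^{1/2}$ and use $\E[y_{it}\mid\F_t]\le CR_{it}\lambda_t$.

(d) Take $\mathcal E=\{\sum\lambda\le2\E\sum\lambda\}$. By (b), $\mathrm{Var}(\sum\lambda)\le CD$, so $\Pr(\mathcal E)\to1$. The terms $(y-\E[y\mid\F_t])a$ are orthogonal, so their sum obeys the bound. What remains has squared norm at most $\varepsilon^2(\sum\lambda)\sum\lambda\|a\|^2$, and $\varepsilon^2\sum\lambda\le C$ on $\mathcal E$.
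\end{proof}

Given $\mathcal R_t$, the representers of $w\tilde\gamma/\lambda_t$ are IID, bounded and centered, and $\st w/\lambda_t\asymp m_t$. Lemma \ref{lem:mom}(a) therefore gives
\begin{equation}\label{eq:center}
\E\sum_t(m_t\lambda_t+d_t)\sup_{\|\gamma\|\le1}\langle\tilde\gamma\rangle_t^2\le C\log D .
\end{equation}
Let $\bar v_t$ be the mean of $v_{it}$ over $\{i:O_{it}=1\}$. Both $\bar v_t$ and $\bar z_t$ are predictable, and
\begin{equation}\label{eq:resid}
\hat v_{it}-v_{it}=-\bar v_t-(z_{it}-\bar z_t)'(\hat\pi-\pi_0).
\end{equation}

\begin{lem}\label{lem:first}\hfill
\begin{itemize}
\item[(a)] $\widehat G_{11}=G_{11}+o_p(n\E N_i)$ and $\hat\pi-\pi_0=G_{11}^{-1}\sum_ig_{1i}+o_p(n^{-1/2})=O_p(n^{-1/2})$.
\item[(b)] $\E\sum\nu(\bar v_t^2+|\bar z_t-\mu_t|^2)\le C\log D$ and $|\hat v-v|_*^2=O_p(\log D)$.
\item[(c)] $\sum_t|\sum_iO_{it}(K_{it}-k_t)|=o_p(D)$, $\ \sum K(z-\bar z_t)'=-G_{21}+o_p(D)$, and
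\[
\sum K(\hat v-v)=-\sum_{i,t}O_{it}v_{it}k_t+G_{21}(\hat\pi-\pi_0)+o_p(\sqrt D).
\]
\end{itemize}
\end{lem}

\begin{proof}
Put $Y_t=\bar v_t^2+|\bar z_t-\mu_t|^2$. Conditioning on $(O_{it})_i$ gives $\E[o_tY_t]\le C\Pr(o_t>0)$.

(a) We have $\sum_t\Pr(o_t>0)=\E\max_iN_i\le(n\E N_i^3)^{1/3}$. Hence
\begin{equation}\label{eq:within}
\E\sum_to_tY_t\le Cn^{1/3}\E N_i .
\end{equation}
Centering at $\bar z_t$ instead of $\mu_t$ changes the OLS design matrix and numerator by at most $\sum_to_tY_t$. After division by $n\E N_i$, this is $O_p(n^{-2/3})$. What remains are IID averages of terms with bounded second moments, and $\E g_{1i}=0$.

(b) Since $m_t\le o_t$ and $Y_t\le C$, we have $\E[m_tY_t]\le C\min(1,\E m_t)$. Combine this with $\E[\nu\mid\F_t]\le C\lambda_t$ and Lemma \ref{lem:mom}(a), and then use \eqref{eq:resid} and $D\le n$.

(c) Let $M_t=\sum_iO_{it}(K_{it}-k_t)$. Since $|K_{it}|\le CR_{it}\lambda_t$, first and second moments give $\E|M_t|\le C\lambda_t\min(\E m_t,\sqrt{\E m_t})$. By Cauchy--Schwarz and Lemma \ref{lem:mom}(a), $\sum_t\E|M_t|\le C\sqrt{D\log D}$.

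By Lemma \ref{lem:mom}(b), $\sum K(z-\mu_t)'=-G_{21}+O_p(\sqrt D)$. By part (b), replacing $\mu_t$ with $\bar z_t$ costs $O_p(\sqrt{D\log D})$.

Finally, $\sum K\bar v_t=\sum_{i,t}O_{it}v_{it}k_t+\sum_t\bar v_tM_t$. Cauchy--Schwarz given $(O_{it})_i$ yields $\E|\bar v_tM_t|\le C\lambda_t$, and the bound on $\E|M_t|$ yields $\E|\bar v_tM_t|\le C\lambda_t\E m_t$. So the last sum is $O_p(\log D)$. Now use \eqref{eq:resid}.
\end{proof}

From here on I work on the event $|\hat\pi-\pi_0|\le1$, on which the residuals are bounded. By \eqref{eq:smooth}, $|\rho^\gamma|_*^2=O_p(\log D)\|\gamma\|^2$.

\subsection*{Uniformity over Control Functions}

\begin{lem}\label{lem:unif}\hfill
\begin{itemize}
\item[(a)] If a random continuous linear functional $A$ has $\E_{\mathcal E}A(\gamma)^2\le CJ(\gamma)$ for each $\gamma$, then $|A(\gamma)|\le o_p(\sqrt\kappa)\|\gamma\|_\kappa$.
\item[(b)] $|\tilde\gamma|_*^2\le O_p(1)\|\gamma\|_\kappa^2$ and $\sum(d_t/m_t)\tilde\gamma^2\ge J(\gamma)/C-o_p(1)\|\gamma\|_\kappa^2$.
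\item[(c)] $\|\gamma\|^2\le C\{J(\gamma)/D+\pen(\gamma)\}$.
\item[(d)] $\sup\{|\dot\gamma|_*^2:\|\gamma\|_\kappa^2\le\kappa\}=O_p(D^{8/9})$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathbb H_0$ be the subspace on which $\beta=0$ and $c$ vanishes on a grid of mesh $D^{-1/4}$ over $[-C,C]$. It has codimension $O(D^{1/4})$, and $\tilde\gamma^2\le CD^{-1/2}\kappa^{-1}\|\gamma\|_\kappa^2$ on it. Take a $\|\cdot\|_\kappa$-orthonormal basis $(\phi_k)$ of $\mathbb H$ that extends one of $\mathbb H_0$. Parseval's identity and $J(\phi_k)\le1$ give
\begin{equation}\label{eq:dim}
\sum_k\tilde\phi_{k,it}^2\le C/\kappa,\qquad \sum_kJ(\phi_k)\le CD^{1/4}+CD^{1/2}/\kappa=o(\kappa).
\end{equation}

(a) The squared dual norm of $A$ is $\sum_kA(\phi_k)^2$. Apply \eqref{eq:dim} and Markov's inequality.

(b) Consider the three bilinear forms
\[
\sum\lambda\tilde\gamma\tilde\xi-\E\sum\lambda\tilde\gamma\tilde\xi,\qquad \sum(y-p)\tilde\gamma\tilde\xi,\qquad \sum(y-p)(\tilde\gamma\tilde\xi)^{\av}.
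\]
By Lemma \ref{lem:mom}(c) and (d), each form $A$ has $\E_{\mathcal E}A(\gamma,\xi)^2\le C\,\E\sum\lambda\tilde\gamma^2\tilde\xi^2$. By \eqref{eq:dim}, $\E_{\mathcal E}\sum_{k,l}A(\phi_k,\phi_l)^2\to0$, so $|A(\gamma,\gamma)|\le o_p(1)\|\gamma\|_\kappa^2$. Both claims follow, since $\sum(d_t/m_t)a=\sum ya^{\av}$ for every array $a$, and $\sum pa^{\av}\asymp\sum\lambda a$ when $a\ge0$.

(c) By \eqref{eq:orth}, $|\beta|^2\le CJ(\gamma)/D$. In the spline case write $c(v)=av+c_1(v)$ with $a=\dot c(0)$, so that $\|c_1\|^2=\pen(c)$. The density bound gives $\mathrm{Var}(v_{it}\mid R_{it}=1)\ge1/C$. Thus
\[
Da^2/C\le J((0,av))\le CJ(\gamma)+CD(|\beta|^2+\|c_1\|^2).
\]

(d) Here $|\beta|^2\le C\kappa/D$, which settles the polynomial case. In the spline case, $\dot\gamma=\dot c(v)$, $\|c\|\le1$ and $J((0,c))\le C\kappa$. Split $[-C,C]$ into $O(1/\tau)$ intervals of length at most $\tau=D^{-1/9}$. If $|\dot c|>2\sqrt\tau$ somewhere in an interval, then $|\dot c|>\sqrt\tau$ throughout it. For any constant $b$, the part of such an interval where $|c-b|\le\tau^{5/2}$ has length at most $2\tau^2$. The density bound and Markov's inequality therefore give
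\[
\Pr(|\dot c(v_{it})|>2\sqrt\tau\mid R_{it}=1)\le C\tau+\tau^{-5}\E[(c(v_{it})-b)^2\mid R_{it}=1].
\]
Choose $b$ to be the centering constant for period $t$. Since $\dot c$ is bounded, summing over periods gives $\E\sum\lambda\dot\gamma^2\le C(D\tau+\tau^{-5}\kappa)\le CD^{8/9}$. Finally, the three forms in (b), with dots in place of tildes, have Hilbert--Schmidt norm $O_p(\sqrt D)$ with respect to $\|\cdot\|$, by Lemma \ref{lem:mom}(b) and (d). Hence $|\dot\gamma|_*^2\le C\,\E\sum\lambda\dot\gamma^2+O_p(\sqrt D)$.
\end{proof}

\subsection*{Profiling Out the Time Effects}

For a real array $f$, let $L_t(f)=\sup_\psi\st\ell(y,\psi+\eta+f)$ and $L=\sum_tL_t$. If $0<d_t<m_t$, the supremum is attained at a unique point. Let $h^f$ be the value of $e^{\psi+\eta+f}$ there, and set
\[
s^f=yq(h^f)-h^f,\qquad w^f=h^f\{1-y\dot q(h^f)\}.
\]
If $d_t\in\{0,m_t\}$, then $L_t\equiv0$ and I set $h^f=s^f=w^f=0$. Let $\langle a\rangle_t^f$ be the $w^f$-weighted mean, taken to be zero if the weights vanish, and put
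\[
H_t^f(a,b)=\st w^f(a-\langle a\rangle_t^f)(b-\langle b\rangle_t^f).
\]

\begin{lem}\label{lem:prof}
$L_t$ is concave, is unchanged by adding a constant to $f$, and has gradient $s^f$. In every period, $\st s^f=0$ and $\st(|s^f|+w^f)\le Cd_t$. In a regular period, if $\max|f|\le M$, then $w^f\asymp d_t/m_t$, $|s^f|\le C(y+d_t/m_t)$, and
\begin{gather}
L_t(0)+\st s^0f-L_t(f)\asymp\frac{d_t}{m_t}\min_b\st(f-b)^2,\label{eq:curv}\\
|s^f-s^0|+|w^f-w^0|\le C\frac{d_t}{m_t}(|f|+|f|^{\av}),\label{eq:lip}\\
\Bigl|\st(s^f-s^0)a+H_t^0(f,a)\Bigr|\le C\max|a|\,\frac{d_t}{m_t}\st f^2.\label{eq:taylor}
\end{gather}
The constants for regular periods depend on $M$.
\end{lem}

\begin{proof}
Assume $0<d_t<m_t$, as the other cases are trivial. The function $q(h)-h=h/(e^h-1)$ lies in $(0,1]$. Its derivative is strictly negative on $[0,\infty)$, and $h\{1-\dot q(h)\}$ is bounded. The first two derivatives of $\ell$ in its second argument are $yq(h)-h$ and $-h\{1-y\dot q(h)\}<0$. This gives concavity and, by the envelope theorem, the gradient.

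The first-order condition $\st s^f=0$ gives
\[
\st(1-y)h^f=\st y\{q(h^f)-h^f\}\le d_t,\qquad \st h^f=\st yq(h^f)\ge d_t .
\]
The first relation proves the bound that holds in every period. In a regular period there are at least $\epsilon_0m_t$ survivors, and the $h^f$ are within constant factors of each other. Hence $h^f\asymp d_t/m_t$, and the bounds on $w^f$ and $s^f$ follow.

Along the path $\tau f$, $0\le\tau\le1$, write $a^\circ=a-\langle a\rangle_t^{\tau f}$. Differentiating the first-order condition gives $\partial_\tau\log h^{\tau f}=f^\circ$. So $\partial_\tau s^{\tau f}=-w^{\tau f}f^\circ$ and $|\partial_\tau w^{\tau f}|\le Cw^{\tau f}|f^\circ|$, which proves \eqref{eq:lip}. Moreover,
\[
\partial_\tau\st s^{\tau f}a=-H_t^{\tau f}(f,a),\qquad \partial_\tau H_t^{\tau f}(f,a)=\st(\partial_\tau w^{\tau f})f^\circ a^\circ .
\]
Since $H_t^{\tau f}(f,f)=\min_b\st w^{\tau f}(f-b)^2$, Taylor's theorem gives \eqref{eq:curv} and \eqref{eq:taylor}.
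\end{proof}

In a regular period, define $\delta_t$ by $h^0=(\lambda_t+\delta_t)e^\eta$. Working with $\lambda_t$ instead of $\psi_t$ keeps this error finite when $d_t=0$. In every period, put
\[
\delta_t^*=\lambda_t\frac{\st s}{\st w},\qquad \omega=\delta_t^*e^\eta-h\dot q(h)(y-p).
\]
Both are bounded, and $\sum|\omega|\le C\sum\nu=O_p(D)$. Also $\delta_t^*$ is a linear combination of the $y_{it}-p_{it}$ with predictable coefficients of order $1/m_t$. Lemma \ref{lem:mom}(d) and Jensen's inequality thus give, for predictable $a$,
\begin{equation}\label{eq:omega}
\E_{\mathcal E}\Bigl\|\sum\omega a\Bigr\|^2\le C\,\E\sum\lambda\|a\|^2 .
\end{equation}

\begin{lem}\label{lem:time}\hfill
\begin{itemize}
\item[(a)] $\sum_{t\text{ irregular}}m_t+\sum_{t\text{ regular}}m_t(\delta_t^2+|\delta_t-\delta_t^*|)=O_p(\log D)$.
\item[(b)] $\sum s^0a=\sum s(a-\langle a\rangle_t)+O_p(\log D)$ for predictable $a$ with $\|a\|\le C$.
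\item[(c)] $\sum_{t\text{ regular}}d_t(\langle\tilde\gamma\rangle_t^0)^2=O_p(\log D)\|\gamma\|^2$.
\item[(d)] Let $r=|s^0-s+\delta_t^*e^\eta|+|w^0-w-\omega|$. Then $\sreg r=O_p(\sqrt{D\log D})$, and $\sreg r|f|\le O_p(\log D)+C|f|_*^2$ uniformly over $\max|f|\le M$.
\item[(e)] For $\chi=s^0$ and for $\chi=\omega U_j$, we have $\sum\chi\rho^\gamma=O_p(D^{1/4})\|\gamma\|$.
\end{itemize}
\end{lem}

\begin{proof}
For bounded predictable $a$, let $Z_t(a)=\st(y-p)a$. Apply Lemma \ref{lem:mom}(d) to $a/\sqrt{m_t}$ one period at a time, and sum using Lemma \ref{lem:mom}(a). This gives
\begin{equation}\label{eq:Z}
\sum_t\|Z_t(a)\|^2/m_t=O_p(\log D).
\end{equation}

(a) and (b). In an irregular period $Z_t(1)>\epsilon_0m_t$, so \eqref{eq:Z} bounds the first sum in (a). In a regular period, the map $l\mapsto\st\{yq(le^\eta)-le^\eta\}$ on $[0,\infty)$ vanishes at $\lambda_t+\delta_t$ and equals $Z_t(q(h))$ at $\lambda_t$. Its slope is at most $-\st(1-y)e^\eta\le-m_t/C$. Thus $|\delta_t|\le C|Z_t(q(h))|/m_t$, and \eqref{eq:Z} bounds the sum of $m_t\delta_t^2$.

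Expanding in $l$, and using the identity $h\{1-p\dot q(h)\}=w$, gives
\[
\st s^0a=\st sa-\frac{\delta_t}{\lambda_t}\st wa+\delta_tZ_t(e^\eta\dot q(h)a)+O(m_t\delta_t^2).
\]
By \eqref{eq:Z}, the norms of the last two terms sum to $O_p(\log D)$ over regular periods. For $a=1$, the left side is zero and the first two terms on the right equal $(\delta_t^*-\delta_t)\st w/\lambda_t$. As $\st w/\lambda_t\asymp m_t$, this completes (a). For general $a$, replace $\delta_t$ by $\delta_t^*$ in the second term. This gives (b), since an irregular period contributes $O(m_t)$ to either side.

(c) In a regular period,
\[
w^0=(\lambda_t+\delta_t)\{w/\lambda_t-e^\eta\dot q(h)(y-p)+O(|\delta_t|)\},\qquad \st w^0\asymp(\lambda_t+\delta_t)m_t .
\]
Hence $\|\langle a\rangle_t^0\|\le C\{\|\langle a\rangle_t\|+\|Z_t(e^\eta\dot q(h)a)\|/m_t+|\delta_t|\}$. Apply this to the representer of $\tilde\gamma$, and use $d_t\le m_t$, \eqref{eq:center}, \eqref{eq:Z} and (a).

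(d) The definitions of $s^0$ and $w^0$ give $r\le C(|\delta_t-\delta_t^*|+y|\delta_t|)$. The first claim follows from (a) and Cauchy--Schwarz. The second follows from (a) and $y|\delta_t||f|\le\delta_t^2+yf^2$.

(e) Both arrays have $\sum|\chi|=O_p(D)$. By (b), Lemma \ref{lem:mom}(d) and \eqref{eq:omega}, both satisfy
\[
\Bigl\|\sum\chi a\Bigr\|=O_p\Bigl(\log D+\bigl(\E\textstyle\sum\lambda\|a\|^2\bigr)^{1/2}\Bigr)
\]
for bounded predictable $a$. By \eqref{eq:smooth} and \eqref{eq:resid},
\[
\rho^\gamma=\{\gamma(v-\bar v_t)-\gamma(v)\}-\dot\gamma(v-\bar v_t)(z-\bar z_t)'(\hat\pi-\pi_0)+O(|\hat\pi-\pi_0|^{3/2})\|\gamma\| .
\]
The first term has a predictable representer of norm at most $C|\bar v_t|$, so it contributes $O_p(\log D)\|\gamma\|$ by Lemma \ref{lem:first}(b). The second is a bounded predictable array times $\hat\pi-\pi_0$, and contributes $O_p(\sqrt{D/n})\|\gamma\|$. The third contributes $O_p(Dn^{-3/4})\|\gamma\|$. Finally, $D\le n$.
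\end{proof}

By Lemmas \ref{lem:prof} and \ref{lem:time}(a), irregular periods contribute $O_p(\log D)$ to any sum of $s^f$, $w^f$, $s$, $w$, $\omega$, $\delta_t^*$ or $\nu$ times uniformly bounded terms. I add or remove them at this cost without further comment.

\subsection*{Main Proof}

\subsubsection*{Part 1 -- Existence and a Preliminary Rate}

For $\Delta\in\mathbb H$, put $f^\Delta=\tilde\Delta+\rho^{\gamma_0+\Delta}$. The criterion \eqref{eq:crit} at $\gamma_0+\Delta$ is the continuous concave function
\[
\Psi(\Delta)=L(f^\Delta)-\tfrac12\widehat D^{1/3}\pen(\gamma_0+\Delta).
\]
Fix $M$. The following bounds are uniform over $\|\Delta\|\le M$.

For the linear term, Lemma \ref{lem:time}(b) and (e), with \eqref{eq:center} and Lemma \ref{lem:mom}(d), give $\sum s^0f^\Delta=\sum s\tilde\Delta+o_p(\kappa)$. By Lemma \ref{lem:unif}(a), this is $o_p(1)\{J(\Delta)+\kappa\}$.

For the curvature, the weights $w$ are comparable within each period, so
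\[
\min_b\st(f^\Delta-b)^2\ge\frac1C\st\tilde\Delta^2-Cm_t\langle\tilde\Delta\rangle_t^2-\st(\rho^{\gamma_0+\Delta})^2 .
\]
Multiply by $d_t/m_t$ and sum over regular periods. By Lemma \ref{lem:unif}(b) and \eqref{eq:center}, the result is at least $J(\Delta)/C-o_p(1)\{J(\Delta)+\kappa\}$.

At $\Delta=0$, \eqref{eq:curv} and Lemma \ref{lem:time}(e) give $L(f^0)-L(0)=o_p(\kappa)$. Also $\pen(\gamma_0+\Delta)\ge\frac12\pen(\Delta)-\pen(\gamma_0)$. Combining these facts with \eqref{eq:curv}, with probability approaching one,
\begin{equation}\label{eq:basic}
\Psi(\Delta)-\Psi(0)\le-J(\Delta)/C_M-\kappa\pen(\Delta)/5+C_0\kappa\quad\text{for all }\|\Delta\|\le M,
\end{equation}
where $C_0$ does not depend on $M$. Since $\kappa/D\to0$, Lemma \ref{lem:unif}(c) bounds the right side by $\kappa(C_0-\|\Delta\|^2/C_1)$ for large $n$, with $C_1$ also free of $M$.

Choose $M^2>C_0C_1$. A continuous concave function attains its maximum on a closed ball of a Hilbert space, and $\Psi<\Psi(0)$ on the boundary. By concavity, a global maximizer exists and all of them lie inside the ball. For any maximizer $\hat\Delta$, with $\hat f=f^{\hat\Delta}$, \eqref{eq:basic} and Lemma \ref{lem:unif}(b) give
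\begin{equation}\label{eq:rate}
\|\hat\Delta\|\le M,\qquad \|\hat\Delta\|_\kappa^2=O_p(\kappa),\qquad |\hat f|_*^2=O_p(\kappa).
\end{equation}
Note that $\hat s=s^{\hat f}$ and $\hat w=w^{\hat f}$.

\subsubsection*{Part 2A -- The Asymptotic Distribution}

The first-order condition in the direction $\xi^j$ gives $\sum\hat s(U_j+\rho^{\xi^j})=O_p(\kappa)$. By \eqref{eq:lip} and Lemma \ref{lem:time}(e),
\[
\Bigl|\sum\hat s\rho^{\xi^j}\Bigr|\le O_p(D^{1/4})+C|\hat f|_*|\rho^{\xi^j}|_*=O_p(\kappa).
\]
Hence $\sum\hat sU=O_p(\kappa)$. As in Part 1, $\sum s^0U=\sum sU+O_p(\log D)$. So \eqref{eq:taylor} and \eqref{eq:rate} give
\[
\sum sU=\sum_{t\text{ regular}}H_t^0(\hat f,U)+O_p(\kappa).
\]
Now $H_t^0(\hat f,U)=\st w^0U\hat f-\langle U\rangle_t^0\st w^0\hat f$. The second term is bounded by $Cd_t|\langle U\rangle_t^0|^2+C(d_t/m_t)\st\hat f^2$. By Lemma \ref{lem:time}(c) and (d),
\[
\sum sU=\sum\omega U\hat f+\sum wU\hat f+O_p(\kappa).
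\]

By \eqref{eq:omega} and Lemma \ref{lem:mom}(c), Lemma \ref{lem:unif}(a) applies to the functionals
\[
\gamma\mapsto\sum\omega U_j\tilde\gamma\qquad\text{and}\qquad\gamma\mapsto\sum wU_j\tilde\gamma-J(\xi^j,\gamma).
\]
Both are therefore $o_p(\kappa)$ at $\hat\Delta$. Together with Lemma \ref{lem:time}(e) and \eqref{eq:orth}, this yields
\[
\sum sU=G_{22}(\hat\beta-\beta_0)+\sum wU\rho^{\gamma_0+\hat\Delta}+O_p(\kappa).
\]
By \eqref{eq:smooth}, $\rho^{\gamma_0+\Delta}=(\dot\eta+\dot\Delta)(\hat v-v)+O(|\hat v-v|^{3/2})$ for $\|\Delta\|\le M$. At $\Delta=\hat\Delta$, Lemmas \ref{lem:unif}(d) and \ref{lem:first}(b) and H\"older's inequality give
\[
\sum\lambda|\dot\Delta||\hat v-v|=O_p(D^{4/9}\sqrt{\log D}),\qquad \sum\lambda|\hat v-v|^{3/2}=O_p(D^{1/4}\log D).
\]
Both bounds, and $\kappa$, are $o(\sqrt D)$. Hence $\sum sU=G_{22}(\hat\beta-\beta_0)+\sum K(\hat v-v)+o_p(\sqrt D)$. Lemma \ref{lem:first}(c) turns this into
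\[
G_{21}(\hat\pi-\pi_0)+G_{22}(\hat\beta-\beta_0)=\sum_ig_{2i}+o_p(\sqrt D).
\]

Let $\Sigma=\mathrm{diag}(n\E N_i\,I,\ D\,I)$. The matrix $\Sigma^{-1}G$ and its inverse are bounded. So the last display and Lemma \ref{lem:first}(a) prove the linear representation.

We have $|g_{1i}|\le CN_i$. If $O=R$, then $|k_t|\le C\lambda_t$, and if $O\equiv1$, then $\sum_t|k_t|\le CD/n$. In either case $|g_{2i}|\le C(\Lambda_i+D/n)$. Assumption \ref{as:first} and Lemma \ref{lem:mom}(b) give
\begin{equation}\label{eq:lyap}
n\E|\sqrt D\,\Sigma^{-1}g_i|^2\le C,\qquad n\E|\sqrt D\,\Sigma^{-1}g_i|^3\le CD^{-1/2}.
\end{equation}
Thus $DV=O(1)$. Moreover $\E g_{1i}=0$ and $n\E g_{2i}=\E\sum sU=O(\varepsilon D)$, so $B=O(\varepsilon)$. The variance of $G^{-1}\sum_ig_i$ is $V-BB'/n=V+o(1/D)$. Lyapunov's theorem now gives the normal limit.

\subsubsection*{Part 2B -- The Variance Estimator}

Let $\widehat H(\gamma,\xi)=\sum_tH_t^{\hat f}(\gamma(\hat v),\xi(\hat v))$. I first show that
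\begin{equation}\label{eq:H}
\sup_{\|\gamma\|\le1}|\widehat H(\gamma,\gamma)-J(\gamma)|=O_p(D^{2/3}).
\end{equation}
Recall that $H_t^f(a,a)=\min_b\st w^f(a-b)^2$. Replacing $\hat v$ by $v$ and $\hat w$ by $w^0$ costs $O_p(\sqrt D)(|\hat v-v|_*+|\hat f|_*)=O_p(D^{2/3})$, by \eqref{eq:lip} and \eqref{eq:rate}. By Lemma \ref{lem:time}(c) and (d), the result is $\sum(w+\omega)\tilde\gamma^2+O_p(\sqrt{D\log D})$. By \eqref{eq:omega} and Lemma \ref{lem:mom}(b) in Hilbert--Schmidt norm, $\sum(w+\omega)\tilde\gamma^2=J(\gamma)+O_p(\sqrt D)$. This proves \eqref{eq:H}.

Problem \eqref{eq:projhat} minimizes $\widehat H(\xi^j+\gamma,\xi^j+\gamma)+\widehat D^{3/4}\pen(\xi^j+\gamma)$ over $\gamma$ with zero $\beta$-component. By \eqref{eq:orth} and \eqref{eq:H}, any $\gamma$ that does at least as well as $0$ satisfies
\[
J(\gamma)+\tfrac12\widehat D^{3/4}\pen(\gamma)\le C\widehat D^{3/4}+O_p(D^{2/3})(1+\|\gamma\|^2).
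\]
By Lemma \ref{lem:unif}(c), these $\gamma$ lie in a fixed ball with probability approaching one. A minimizer $\hat\gamma^j$ then exists, with $\|\hat\gamma^j\|=O_p(1)$ and $J(\hat\gamma^j)=O_p(D^{3/4})$. It follows that $\max|\widehat U|=O_p(1)$ and, by \eqref{eq:H}, that $\widehat G_{22}=G_{22}+o_p(D)$.

In a regular period with $d_t>0$,
\[
\widehat U_j-U_j=a-\langle a\rangle_t^{\hat f}-\langle U_j\rangle_t^{\hat f},\qquad\text{where } a=\tilde\gamma+\rho^{\xi^j+\gamma}\text{ at }\gamma=\hat\gamma^j .
\]
Lemma \ref{lem:unif}(b) gives $|a|_*^2=o_p(D)$. By \eqref{eq:lip}, $|\langle U_j\rangle_t^{\hat f}|\le C(|\langle U_j\rangle_t^0|+|\hat f|^{\av})$, and these terms are controlled by Lemma \ref{lem:time}(c) and \eqref{eq:rate}. Cauchy--Schwarz then gives $\sreg(y+d_t/m_t)|\widehat U-U|=o_p(D)$.

The fitted derivative differs from $\dot\eta$ by at most $|\dot\Delta|+C|\hat v-v|^{1/2}$ at $\Delta=\hat\Delta$. By Lemmas \ref{lem:unif}(d) and \ref{lem:first}(b), this error satisfies the same weighted bound. Using Lemma \ref{lem:prof} and Lemma \ref{lem:time}(d), we obtain
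\begin{equation}\label{eq:l1}
\sum\bigl|\hat s\widehat U-(s-\delta_t^*e^\eta)U\bigr|+\sum\bigl|\widehat K-K-\omega U\dot\eta\bigr|=o_p(D).
\end{equation}
With \eqref{eq:omega} and Lemma \ref{lem:first}(c), this gives $\widehat G_{21}=G_{21}+o_p(D)$. So $\Sigma^{-1}(\widehat G-G)\to0$ in probability.

It remains to compare $\hat g_i$ with $g_i$. For any vectors $a_i$ and $b_i$, splitting according to whether $|a_i|\le|b_i|$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:interp}
\sum_i|a_i+b_i|^2\le4\sum_i|b_i|^2+\Bigl(2\sum_i|a_i|\Bigr)^{1/2}\Bigl(\sum_i|a_i+b_i|^3\Bigr)^{1/2}.
\end{equation}
Write $\hat g_{2i}-g_{2i}=a_i+b_i$, where
\[
b_i=-\sum_tR_{it}\delta_t^*e^{\eta_{it}}U_{it}+\sum_t\frac{O_{it}v_{it}}{o_t}\st\omega U\dot\eta .
\]
The three sums on the right of \eqref{eq:interp} are bounded as follows.
\begin{itemize}
\item Lemma \ref{lem:mom}(d) and \eqref{eq:omega} give $\E_{\mathcal E}|b_i|^2\le C\,\E\sum_t\lambda_t(R_{it}/m_t+O_{it}m_t/o_t^2)$. By Lemma \ref{lem:mom}(a), $\sum_i|b_i|^2=O_p(\log D)$.
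\item Lemma \ref{lem:prof} gives $|\hat k_t|\le O_p(1)d_t/o_t$, uniformly in $t$. Replacing $\hat v_{it}\hat k_t$ by $v_{it}\hat k_t$ therefore has total absolute cost $O_p(1)\sum_td_t(|\bar v_t|+|\hat\pi-\pi_0|)=o_p(D)$. Then \eqref{eq:l1} and Lemma \ref{lem:first}(c) give $\sum_i|a_i|=o_p(D)$.
\item Regular periods contribute at most $O_p(1)(\Lambda_i+\widehat D/n)$ to $|\hat g_{2i}|$, uniformly in $i$. Irregular periods contribute $O_p(\log D)$ in total over $i$. By Lemma \ref{lem:mom}(b), $\sum_i|\hat g_{2i}-g_{2i}|^3=O_p(D)$.
\end{itemize}
Hence $\sum_i|\hat g_{2i}-g_{2i}|^2=o_p(D)$.

For the first stage, take $a_i=(\hat g_{1i}-g_{1i})/\E N_i$ and $b_i=0$. Assumption \ref{as:first} gives $\sum_i|a_i|^3=O_p(n)$, while \eqref{eq:resid} and \eqref{eq:within} give $\sum_i|a_i|=o_p(n)$. So $\sum_i|a_i|^2=o_p(n)$ by \eqref{eq:interp}.

Altogether, $D\sum_i|\Sigma^{-1}(\hat g_i-g_i)|^2\to0$ in probability. By \eqref{eq:lyap} and the weak law for triangular arrays, so does $D\Sigma^{-1}(\sum_ig_ig_i'-\Omega)\Sigma^{-1}$. Thus $D(\widehat V-V)\to0$ in probability. The Wald limit follows from Slutsky's theorem, since every subsequence has a further subsequence on which $DV$ converges. \qed

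\section{Proofs of the Remaining Results}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:prim}]
The density bound is immediate. Let $r_t=\lambda_t\Pr(R_{it}=1)$, so that $n\sum_tr_t\asymp D$. Let $a_t(z,v)=f_t(z,v)w/\lambda_t$, with $w$ viewed as a function of $(z,v)$. Then $a_t\asymp1$. The ratio $w/\lambda_t$ is a smooth function of $\eta$, uniformly in $\lambda_t\le C$. So $a_t(z,\cdot)$ is uniformly bounded in the Sobolev space $H^2[-C,C]$.

First project $z_j$, by minimizing
\[
\sum_tr_t\iint a_t\{z_j-c(v)-b_t\}^2\,dP_t\,dF
\]
over constants $b_t$ and $c\in L^2(F)$, normalized by $\int c\,dF=0$. This objective is within constant factors of
\[
\sum_tr_t\Bigl\{\mathrm{Var}_{P_t}(z_j)+\int c^2dF+\Bigl(\int z_j\,dP_t-b_t\Bigr)^2\Bigr\}.
\]
Hence a minimizer exists, it has $\int c^2dF\le C$, and the minimum is at least $\sum_tr_t/C$. The same lower bound holds for any unit linear combination of $z$, which gives the rank condition.

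The normal equation for $b_t$ shows that $|b_t|\le C$. The normal equation for $c$ reads
\[
c(v)=\frac{\sum_tr_t\int a_t(z,v)(z_j-b_t)\,dP_t}{\sum_tr_t\int a_t(z,v)\,dP_t}\qquad F\text{-almost everywhere}.
\]
The right side is bounded in $H^2[-C,C]$. Extending it linearly and subtracting its value at zero gives $c_j^*\in\mathcal C$ with bounded norm.

Now let $X=(z_1',x)'$. The projection absorbs $\alpha_t+v$, so the residual of $X$ is $\Pi$ times the residual of $z$, where
\[
\Pi=\begin{bmatrix}I&0\\\pi_1'&\pi_2'\end{bmatrix}.
\]
If $|\pi_0|\le C$ and $|\pi_2|\ge1/C$, the eigenvalues of $\Pi\Pi'$ are bounded away from zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:frailty}]
Put $a_t=\lambda_te^{X_{it}'\beta_0}W_{it}$. We use $|1-e^{-a}-a|\le a^2/2$ for $a\ge0$, which also gives $p_{it}=h_{it}+O(\lambda_t^2)$.

(a) On the risk set, the failure probability is $\E[1-e^{-a_t}\mid\F_{it}]=h_{it}+O(\lambda_t^2)$. So Assumption \ref{as:spec} holds with $\varepsilon=C\max_t\lambda_t$.

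(b) Let $A_t=\sum_{t'<t}a_{t'}$ and $\bar\lambda=\sum_t\lambda_t$, which tends to zero. Minkowski's inequality gives $\E[A_t^2\mid\mathcal X_i]\le C\bar\lambda^2$, and hence $\E[a_tA_t\mid\mathcal X_i]\le C\lambda_t\bar\lambda$. By Bayes' rule, on the risk set,
\[
\Pr(y_{it}=1\mid\F_{it})=\frac{\E[e^{-A_t}(1-e^{-a_t})\mid\mathcal X_i]}{\E[e^{-A_t}\mid\mathcal X_i]}=\frac{h_{it}+O(\lambda_t\bar\lambda)}{1+O(\bar\lambda)} .
\]
So Assumption \ref{as:spec} holds with $\varepsilon=C\bar\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $\F_{it}$ be generated by current and past $(z,v)$ and past outcomes. Here $c_0(v)=-v$ and $h=e^z/T$, and on the risk set
\[
\Pr(y=1\mid\F_{it})-p=e^{-h}\{1-\cosh(h/2)\}=-h^2/8+O(T^{-3}).
\]
Thus $D\asymp n$ and $\varepsilon=O(1/T)=O(D^{-1/2})$. The weight $w=h\{1+O(1/T)\}$ depends only on $z$. So $c^*(v)=v$ and $U=z-\tanh(1)+O(1/T)$, and Assumptions \ref{as:setup}--\ref{as:rank} hold.

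The law of $(z,v)$ on the risk set is the same in every period, and $q(h)=1+O(1/T)$. The $\beta$-component of $B$ is therefore
\[
\frac{\E\sum sU}{\E\sum wU^2}=-\frac{1}{8T}\,\frac{\E[e^{2z}(z-\tanh1)]}{\E[e^z(z-\tanh1)^2]}+O(T^{-2}).
\]
The two expectations equal $\tanh(1)$ and $1/\cosh(1)$, so their ratio is $\sinh(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weak}]
If $\beta_2=b$, then $A_b\theta_0=0$. Apply the last statement of Theorem \ref{thm:main} to the reduced form with $A=A_b$.
\end{proof}

\end{document}
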